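# A Short Proof of the Dominator Theorem for Multiple-objective Quasiconvex Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrizosa and Plastria showed that, when $k$ quasiconvex functions, all but possibly one of them upper-semicontinuous, are maximized over a polytope, every feasible point is dominated by a point in a face of dimension at most $k-1$. In this note we prove this theorem by inspecting the two endpoints of a single chord. The argument needs no auxiliary optimization problem and no description of the vertices of a cut polytope, and it does not assume the single-objective case. It applies unchanged to every compact convex set in $\mathbb{R}^n$.

**Key words:** Multiple-objective problems; Quasiconvex maximization; Dominators; Faces of convex sets

## 1. Introduction

Given a set $S\subset\mathbb{R}^n$ and a function $F=(F_1,\ldots,F_k):S\to\mathbb{R}^k$, consider the problem

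$$\max_{x\in S}F(x). \qquad (P[F;S])$$

A *dominator* is a subset of $S$ in which every feasible point can be matched or improved in all objectives at once. The search for good solutions may be confined to such a set, so one would like it to be small and easy to describe, see e.g. [1, 2].

For one quasiconvex objective on a polytope, the vertices form a dominator, [7]. Carrizosa and Plastria [2, Proposition 19] extended this to $k$ quasiconvex objectives, at least $k-1$ of them upper-semicontinuous: the faces of dimension at most $k-1$ then form a dominator. Related results had appeared in Reverse Convex Programming, [5, 6], notably the fact that a linear program on a polytope with one additional reverse convex constraint can be solved on the edges.

The only proof of the full theorem known to us is that of [2]. It cuts $S$ with separating halfspaces for $k-1$ of the objectives, and maximizes the last objective over the resulting polytope. It then applies the single-objective theorem to obtain an optimal vertex, and locates this vertex in $S$ by means of a lemma on the rank of the active constraints.

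Our aim is to show that only the separation is needed. We look at a face of least dimension containing a dominating point. If its dimension were $k$ or more, some chord through that point would have a dominating endpoint, which would lie in a smaller face.

The idea of treating $k-1$ objectives by separation and the last one by quasiconvexity alone is taken from [2]. Moving along a line until a smaller face is reached is the classical device behind Carathéodory's theorem and the existence of basic solutions in Linear Programming. Comparing the dimension of a face with a number of linear equations is familiar from Dubins' theorem, [3]; see [4] for a recent treatment of affine constraints by means of faces. Our contribution is the arrangement of these ideas into a direct proof, which invokes none of the theorems just mentioned.

The note is organized as follows. Section 2 contains the definitions and the two textbook facts we use. In Section 3 we prove the theorem and compare the proof with the original one. Section 4 recalls its application to single-objective problems.

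## 2. Dominators

Throughout, $S$ is a nonempty compact convex subset of $\mathbb{R}^n$, for instance a polytope. Inequalities between vectors are understood componentwise. Following [2], we write, for $x\in S$,

$$\mathscr{S}^{\geqslant}(x)=\{y\in S: F(y)\geqslant F(x)\}.$$

DEFINITION 1. *A set $D\subset S$ is a dominator for $(P[F;S])$ if it meets $\mathscr{S}^{\geqslant}(x)$ for every $x\in S$.*

A function $g:S\to\mathbb{R}$ is *quasiconvex* if $g(z)\leqslant\max\{g(p),g(q)\}$ whenever $p,q\in S$ and $z\in[p,q]$. The sets $\{z\in S:g(z)<c\}$, $c\in\mathbb{R}$, are then convex. The function is *upper-semicontinuous* if these sets are open in $S$ or, equivalently, if the sets $\{z\in S:g(z)\geqslant c\}$ are closed.

A *face* of $S$ is a convex set $G\subset S$ which contains two points $p,q\in S$ whenever it meets the open segment $]p,q[$. For polytopes this is the usual notion, and $S$ itself is a face. We denote by $\operatorname{ri}G$ the interior of $G$ in its affine hull, and by $\mathscr{F}^{j}$ the union of the faces of $S$ of dimension at most $j$. For a polytope of dimension at least $j$, this is the union of its $j$-dimensional faces.

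We use two standard facts.

**(A)** *Every face $G$ of $S$ is compact, $\operatorname{ri}G$ is convex, and each point of $G\setminus\operatorname{ri}G$ lies in a face of $S$ of smaller dimension than $G$*, [8, Sections 6 and 18].

**(B)** *If $U$ is an open convex subset of a finite-dimensional real vector space and $0\notin U$, then some linear form is strictly positive on $U$*, [8, Theorem 11.2]. (If $U$ is empty, any form will do.)

## 3. Multiple-objective problems on a compact convex set

Proposition 19 of [2] is the case of the following result in which $S$ is a polytope and $k\leqslant n+1$.

PROPOSITION 2. *Let $S\subset\mathbb{R}^n$ be nonempty, compact and convex, and let $F_1,\ldots,F_k$ be quasiconvex functions on $S$, at least $k-1$ of which are upper-semicontinuous. Then $\mathscr{F}^{k-1}$ is a dominator for $(P[F;S])$.*

*Proof.* Number the functions so that $F_i$ is upper-semicontinuous for $i<k$. Given $x\in S$, let $G$ be a face of least dimension meeting $\mathscr{S}^{\geqslant}(x)$, and take $y\in G\cap\mathscr{S}^{\geqslant}(x)$. By (A) and the choice of $G$,

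$$G\cap\mathscr{S}^{\geqslant}(x)\subset\operatorname{ri}G. \tag{3.1}$$

Suppose, by contradiction, that $\dim G\geqslant k$. Place the origin at $y$, so that the affine hull of $G$ is a vector space $V$. For each $i<k$, the set

$$U_i=\{z\in\operatorname{ri}G: F_i(z)<F_i(y)\}$$

is convex, is open in $V$ and does not contain the origin. By (B), some linear form on $V$ is strictly positive on $U_i$. Since $k-1<\dim V$, these $k-1$ forms vanish on a common line of $V$ through $y$, and this line misses every $U_i$.

The line meets the bounded open convex set $\operatorname{ri}G$ in a segment $]p,q[$ containing $y$, with $p,q\in G\setminus\operatorname{ri}G$. For $i<k$ we have $F_i\geqslant F_i(y)$ on $]p,q[$ and hence, by upper-semicontinuity, at both $p$ and $q$. By the quasiconvexity of $F_k$, one of the endpoints, say $p$, also satisfies $F_k(p)\geqslant F_k(y)$. Thus $F(p)\geqslant F(y)\geqslant F(x)$, contradicting (3.1).

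Hence $\dim G\leqslant k-1$, and $y\in\mathscr{F}^{k-1}\cap\mathscr{S}^{\geqslant}(x)$. □

The proof is now complete, and does not depend on the remarks below.

REMARK 3. Several steps of the proof in [2] have disappeared: the case distinction on the index set $\mathscr{A}(x)$, the polytope $S(x)$, the auxiliary problem (4.16), the appeal to the single-objective theorem, and Lemma 18. The only linear algebra left is that $k-1$ homogeneous equations in at least $k$ unknowns have a nonzero solution. The single-objective theorem is obtained as the case $k=1$, in which there are no sets $U_i$ and any line of $V$ through $y$ can be used.

REMARK 4. Working in $\operatorname{ri}G$ also avoids a difficulty in the original argument. Formula (4.15) of [2] calls for a vector $u$ such that

$$\langle u,z-x\rangle>0\quad\text{for all } z\in S \text{ with } F_i(z)<F_i(x).$$

Such a vector need not exist when $x$ is a boundary point of $S$. Take $S=[-1,1]\times[0,1]$, $x=(0,0)$ and the continuous convex function

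$$F_1(z)=-z_1-\sqrt{z_2}.$$

This function vanishes at $x$, and is negative at $(1,0)$ and at $(-t,4t^2)$ for $0<t\leqslant\frac12$. One would therefore need $0<u_1<4tu_2$ for all such $t$, which is impossible. In our proof, separation is applied only to sets that are open in the whole space $V$.

REMARK 5. Fact (B) serves only to show the following: *if $m<\dim V$ and $U_1,\ldots,U_m$ are open convex subsets of $V$ not containing $0$, then some line through $0$ misses them all.* This can also be checked directly, by adapting the classical proof of the geometric Hahn–Banach theorem, [9, Chapter II].

The case $m=0$ is trivial. For $m=1$, take any plane through $0$. The unit vectors of this plane whose rays meet $U_1$ form an open subset $A$ of the circle. Since $U_1$ is convex and $0\notin U_1$, the sets $A$ and $-A$ are disjoint. The circle being connected, some unit vector lies in neither, and it spans the required line.

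For $m\geqslant2$, induction gives a line $L$ through $0$ missing $U_1,\ldots,U_{m-1}$. The images of these sets in $V/L$ are open, convex and do not contain $0$. By induction again, some line through $0$ in $V/L$ misses them. Its preimage is a plane missing $U_1,\ldots,U_{m-1}$, and it remains to apply the case $m=1$ to the part of $U_m$ in this plane.

REMARK 6. The dimension $k-1$ in Proposition 2 cannot be lowered. If $S$ is the simplex $\{z\in\mathbb{R}^k:z\geqslant0,\ \sum_i z_i=1\}$ and $F(z)=z$, each point is dominated only by itself.

Nor can one allow two functions which are not upper-semicontinuous, as this variant of [2, Remark 20] shows. On $S=[-1,1]^2$, let $F_1(z)=0$ if $z$ is lexicographically positive and $F_1(z)=1$ otherwise, and put $F_2(z)=F_1(-z)$. Both functions are quasiconvex, but $\mathscr{S}^{\geqslant}(0)=\{0\}$ meets no edge of $S$.

## 4. Application: Localization of optimal solutions

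As observed in [2], dominators localize the optimal solutions of single-objective problems obtained by aggregating the $F_i$.

COROLLARY 7. *Let $S$ and $F$ satisfy the assumptions of Proposition 2, and let $\Phi:F(S)\to\mathbb{R}\cup\{-\infty\}$ be componentwise nondecreasing. If the problem $\max_{x\in S}\Phi(F(x))$ has an optimal solution, then it has one in $\mathscr{F}^{k-1}$.*

*Proof.* If $x$ is optimal, so is every point of $\mathscr{S}^{\geqslant}(x)$, and this set meets $\mathscr{F}^{k-1}$ by Proposition 2. □

In particular, put $\Phi(s)=s_k$ if $s_1,\ldots,s_{k-1}\geqslant0$, and $\Phi(s)=-\infty$ otherwise. Under the same assumptions, the problem

$$\max\{F_k(x): x\in S,\ F_i(x)\geqslant0 \text{ for all } i<k\},$$

if solvable, then has a solution in a face of dimension at most $k-1$. For $k=2$, $S$ a polytope and $F_2$ linear, one recovers the edge property of Hillestad and Jacobsen, [6].
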